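\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\I}{\mathrm i}

\title{Non-negativity constraints and the dynamic range in one-dimensional phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract:}
A one-dimensional signal is usually not determined by its Fourier intensity, and non-negativity is a standard additional constraint. It is known to succeed on one set of positive measure and to fail on another. In this paper, we determine when it succeeds for random signals of large length $N$. Their components are positive, independent and identically distributed, with a bounded density, a power tail of index $\gamma$, and a power-law exponent (possibly infinite) at zero. The ratio of the largest to the smallest component is then $N^{D+o(1)}$ for an explicit $D$. We show that the probability of uniqueness among all non-negative signals, up to shift and reflection, tends to one for $D>2$ and to zero for $D<3/2$. For $3/2<D<2$, outside an event of vanishing probability, the signal is unique exactly when one component exceeds the sum of the others. The limiting probability is then $\sin(\pi\gamma)/(\pi\gamma)$ for $\gamma<1$ and zero otherwise.\par}

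\section{Introduction}

Measurements in astronomy, optics and crystallography often provide the modulus of a Fourier transform but not its phase. In one dimension, this loss is severe. Zeros of the $z$-transform can be reflected at the unit circle without changing the data, which typically produces exponentially many solutions \cite{BS79,BP15}. If the signal is itself an intensity, it is natural to keep only the non-negative ones \cite{Fie78}. Beinert \cite{Bei17} asked whether this removes the ambiguity, and showed that the unique and the ambiguous signals both contain a cone of infinite measure. This does not tell us which case to expect for a long signal, or which feature of the signal decides between them.

Most uniqueness results need other information. One can prescribe values in the time domain \cite{BP18}, or add a large impulse at the beginning and select the minimum phase solution \cite{HES16}. Sparse signals can be recovered because of the gaps in their autocorrelation \cite{RCLV13,JOH17}. For periodic signals on a known sparse random support, non-negativity has recently been shown to turn local into global stability \cite{ZZ26}. None of these results decides whether a strictly positive signal is unique among all non-negative signals.

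In this paper, we answer this question for signals whose $N$ components are independent copies of a positive random variable $\xi$. We assume that $\xi$ has a bounded density, that $\PP(\xi>t)\sim ct^{-\gamma}$ at infinity, and that $\PP(\xi\le t)=t^{\alpha+o(1)}$ at zero, where $\alpha=\infty$ is allowed. The \emph{dynamic range}, the ratio of the largest to the smallest component, is then $N^{D+o(1)}$ with $D=1/\alpha+1/\gamma$. We prove that
\[
\lim_{N\to\infty}\PP(\text{non-negativity ensures uniqueness})=
\begin{cases}
1, & D>2,\\[2pt]
\frac{\sin\pi\gamma}{\pi\gamma}, & \frac32<D<2\text{ and }\gamma<1,\\[2pt]
0, & D<\frac32,\text{ or } D<2\text{ and }\gamma\ge1.
\end{cases}
\]
In this class, a dynamic range beyond $N^2$ thus eliminates all of the exponentially many ambiguities, although no component vanishes. Within the class, this requires $\xi$ to have an infinite mean. The exponent $2$ comes from zeros very close to the unit circle. A dominant component prevents such zeros, and the exponent $3/2$ then comes from pairs of zeros that are almost mirror images of each other.

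Zeros at distance about $N^{-2}$ from the circle were predicted for Gaussian polynomials in \cite{SV95}. Their limit law was established in \cite{MS20} and extended to centred sub-Gaussian coefficients in \cite{CNYZ21}. We borrow from these works the detection of zeros by linearization. Since our coefficients are positive and heavy-tailed, we prove the required estimates here.

The paper is organized as follows. Section~\ref{sec:model} introduces the model. In section~\ref{sec:approx}, we show for $\gamma<1$ that all non-negative solutions are close to the original signal. In section~\ref{sec:zeros}, we bound the number of reflected zeros by this distance, and in section~\ref{sec:small} we bound the distance by the number of reflected zeros. Section~\ref{sec:amb} constructs non-negative ambiguities. The main theorem follows in section~\ref{sec:main}.

\section{The phase retrieval problem for random signals}\label{sec:model}

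Let $x$ be a positive signal with support $\{0,\dots,n\}$, where $n:=N-1$. We put
\[
X(z):=\sum_k x[k]\,z^k,\qquad X^*(z):=z^nX(1/z),
\]
and use the same notation for other signals. A \emph{solution} is a finitely supported real signal $y$ with $|Y|=|X|$ on the unit circle. Equivalently, $YY^*=XX^*$, so $x$ and $y$ have the same autocorrelation and the same support length. Shifts of $x$ and of its reflection are the \emph{trivial} solutions. We use the characterization in \cite{BS79,BP15} in the following form.

\begin{Lemma}\label{lem:rep}
Every solution satisfies $Y/X=z^sB_1/B_2$, where $s$ is the first point of the support of $y$, and $B_1,B_2$ are finite Blaschke products without common zeros. Counted with multiplicity, the zeros of $B_1$ are zeros of $X^*$, and those of $B_2$ are zeros of $X$.
\end{Lemma}

\begin{proof}
The rational function $Y/X=X^*/Y^*$ is unimodular on the circle and hence a quotient of finite Blaschke products. Away from the origin, its poles are zeros of $X$ and its zeros are zeros of $X^*$.
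\end{proof}

We call $m:=\deg B_1+\deg B_2\le n$ the \emph{number of reflected zeros}. A non-negative solution with $m=0$ is a shift of $x$.

From now on, $x[0],\dots,x[n]$ are independent copies of a random variable $\xi>0$ with a bounded density such that
\begin{equation}\label{eq:model}
\lim_{t\to\infty}t^\gamma\,\PP(\xi>t)\in(0,\infty),\qquad
\lim_{t\downarrow0}\frac{\log\PP(\xi\le t)}{\log t}=\alpha,
\end{equation}
where $0<\gamma<\infty$. The bounded density forces $1\le\alpha\le\infty$, and $\alpha=\infty$ includes variables bounded away from zero. After rescaling, the first limit equals one. With $M:=N^{1/\gamma}$, the largest component is of order $M$, and the smallest is $N^{-1/\alpha+o(1)}$ in probability. The event that one component exceeds the sum of the others is denoted by $H_N$.

An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $N\to\infty$. We write $F\prec G$ if, for every $\varepsilon>0$, w.h.p.\ $F\le N^\varepsilon G$ holds simultaneously for all parameters and solutions under consideration. Positive constants $c,C$ do not depend on $N$ and may change from line to line.

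Let $a_1>a_2>\cdots$ be the ordered components and $k_1,k_2,\dots$ their positions, which form a uniform random permutation independent of the $a_j$. We use the following classical limit theorem, see \cite{LWZ81,Res07}. The sequence $(a_j/M,k_j/N)_j$ converges in finite-dimensional distributions to the points $(A_j,\kappa_j)_j$, $A_1>A_2>\cdots$, of a Poisson process on $(0,\infty)\times[0,1]$ with intensity $\gamma A^{-\gamma-1}\,dA\,d\kappa$. For $\gamma\ge1$, we have $\sum A_j=\infty$ almost surely. For $\gamma<1$, the sum is finite, and the joint convergence holds with the first coordinates in $\ell^1$. In the latter case, truncation and Markov's inequality give $\PP(\sum_{k<L}x[k]>tL^{1/\gamma})\le Ct^{-\gamma}$. Applying this to dyadic $L$, we obtain
\begin{equation}\label{eq:ends}
\sum_{0\le k<L}\bigl(x[k]+x[n-k]\bigr)\prec L^{1/\gamma}\qquad(1\le L\le N,\ \gamma<1).
\end{equation}

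Our small ball estimates rest on a version of Esseen's Fourier argument \cite{Ess66}.

\begin{Lemma}\label{lem:ball}
Let $\xi_k$ be independent and identically distributed with a density bounded by $I_1$ and characteristic function $\varphi$, and put $I_J:=\int_\R|\varphi|^J$ for $J\ge2$. Let $f_k$ be finitely many vectors in a real Euclidean space. Suppose that there are $J$ disjoint $d$-tuples of indices whose vectors span a $d$-dimensional volume of at least $w$ each. Then $\sum\xi_kf_k$ lies in a given ball of radius $r$ with probability at most $C_d(rI_J)^d/w$.
\end{Lemma}

\begin{proof}
For $J=1$, project onto the span of the tuple and condition on the other variables. For $J\ge2$, we majorize the indicator of the ball by a Gaussian function. This bounds the probability by $\sqrt\e\,\E\prod_k|\varphi(\langle\zeta,f_k\rangle)|$, where $\zeta$ is a centred Gaussian vector with covariance $r^{-2}\,\mathrm{Id}$. For each tuple, the joint density of the $\langle\zeta,f_k\rangle$ is at most $r^d/w$. H\"older's inequality over the $J$ tuples gives the assertion.
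\end{proof}

Let $\varphi_\lambda$ be the characteristic function of $\xi$ conditioned on $\xi\le\lambda$. The truncated moment $V(t):=\E[\xi^2;\xi\le t]$ has order $t^{2-\gamma}$, $\log t$ or $1$ for $\gamma<2$, $\gamma=2$ or $\gamma>2$. For a small $u_0>0$ and all large $\lambda\le\infty$, we have $\|\varphi_\lambda\|_2\le C$ and
\begin{equation}\label{eq:char}
1-|\varphi_\lambda(u)|^2\ge
\begin{cases}cu^2\,V(\min\{\lambda,1/|u|\}),&|u|\le u_0,\\ c,&|u|>u_0.\end{cases}
\end{equation}
The first line follows by writing the left-hand side as $\E(1-\cos u(\xi'-\xi''))$ with two independent conditioned copies. The other bounds hold because the conditioned densities are uniformly bounded and converge in $L^1$. For $\gamma<1$ and $\lambda=\infty$, we get $I_J\le CJ^{-1/\gamma}$. If at least $cL$ disjoint $d$-tuples of volume at least $w$ are available, we thus have
\begin{equation}\label{eq:ball}
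\PP\Bigl(\Bigl|\sum_kx[k]f_k\Bigr|\le\delta L^{1/\gamma}\Bigr)\le C\delta^d/w\qquad(\delta>0).
\end{equation}
For $d$ vectors in $\C^d=\R^{2d}$, the real volume is at least the modulus of their complex determinant.

\section{Approximate recovery under non-negativity constraints}\label{sec:approx}

Throughout sections~\ref{sec:approx} to \ref{sec:small}, we assume $\gamma<1$. A non-negative solution $y$ is \emph{aligned} if $\|y-x\|_1$ is minimal among the shifts of $y$ and of its reflection. We always write $v:=y-x=v^+-v^-$. The supports of $x$ and an aligned $y$ intersect, so that $|s|\le n$ and $v$ is supported in $[-n,2n]$.

For fixed $J$, w.h.p.\ the set $T:=\{k_1,\dots,k_J\}$ is \emph{generic}: there is no integer relation $\sum c_jk_j=0$ with $0<\sum|c_j|\le8$. In both proofs of this section, we divide $x$, $y$ and the $a_j$ by $\|x\|_1=\|y\|_1$, and we put $\eta:=\sum_{j>J}a_j$. Each fixed $a_j$ is then bounded away from zero in probability, and $\eta\to0$ in probability as $N\to\infty$ and then $J\to\infty$.

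\begin{Lemma}\label{lem:coarse}
The maximum of $\|v\|_1/\|x\|_1$ over all aligned solutions tends to zero in probability.
\end{Lemma}

\begin{proof}
The autocorrelation is the law of the difference of two independent samples from $y$, and its mass outside $T-T$ is at most $2\eta$. It has seven atoms of mass at least $a_3^2$, so $y$ has mass at least $a_3^2$ outside any two points. Draw four independent samples from $y$. The first three are distinct with probability at least $a_3^4$, and some difference lies outside $T-T$ with probability at most $12\eta$. Put $\eta':=12\eta/a_3^4$ and suppose $\eta'<1$. Then there are distinct $w_0,w_1,w_2$ such that, for a set of points $w$ of $y$-mass at least $1-\eta'$, all differences of $w_0,w_1,w_2,w$ lie in $T-T$.

By genericity, two non-zero elements $k_i-k_j$ and $k_{i'}-k_{j'}$ differ by an element of $T-T$ only if $i=i'$ or $j=j'$. After reflecting $y$ if necessary, we thus have $w_1-w_0=k_i-k_j$ and $w_2-w_0=k_{i'}-k_j$ with $i\ne i'$. The same rule forces $w-w_0\in T-k_j$. After a shift, $y$ therefore has mass at least $1-\eta'$ on $T$.

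Write $y_j:=y[k_j]$. Comparing the autocorrelations at the lags $k_i-k_j$ yields
\[
\sum_{i\ne j}|y_iy_j-a_ia_j|\le4\eta',
\]
where $i,j\le J$. Let $\eta\to0$ with $a_3$ bounded below. From $y_1^2=(y_1y_2)(y_1y_3)/(y_2y_3)$, we get $y_1-a_1\to0$. The terms with $i=1$ then give $\sum_{j\le J}|y_j-a_j|\to0$ uniformly in $J$, which proves the assertion.
\end{proof}

Next, we show that the whole error is controlled by its negative part on the small components. This resembles the null space property in compressed sensing \cite{CDD09}. Isolated lags of the autocorrelation are used for sparse signals in \cite{JOH17,ZZ26}.

\begin{Proposition}\label{prop:null}
For every $\varepsilon\in(0,1)$, w.h.p.\ all aligned solutions satisfy
\[
\|v\|_1\le N^\varepsilon\sum_{k:\,x[k]\le N^\varepsilon}v^-[k].
\]
In particular, since $v^-\le x$, we have $\|v\|_1\prec N$.
\end{Proposition}

\begin{proof}
Before normalizing, define $\Lambda:=\{k:x[k]>N^\varepsilon\}$. Put $r:=\lceil3/(\gamma\varepsilon)\rceil$ and $J_0:=3r$, and fix $J\ge J_0$. W.h.p.\ we have $T\subset\Lambda$ and $|\Lambda|\le2N^{1-\gamma\varepsilon}$. Since $x$ and $x+v$ have the same autocorrelation, the sequence
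\[
R[d]:=\sum_{l\le J}a_l\bigl(v[k_l+d]+v[k_l-d]\bigr)
\]
satisfies $\|R\|_1\le(2\eta+\|v\|_1)\|v\|_1$.

Let $k\in[-n,2n]\setminus T$ and $j\le J_0$. Besides the term $a_jv[k]$, the sum $R[k-k_j]$ involves the positions $k+k_l-k_j$ with $l\ne j$ and the positions $k_l+k_j-k$. We call them the \emph{companions} of $(k,j)$. For each $k$, there are at most $2J^2$ companions in total. Given $T$ and $|\Lambda|$, the set $\Lambda\setminus T$ is uniformly distributed. By a union bound, w.h.p.\ every $k$ has fewer than $r$ companions in $\Lambda\setminus T$. By genericity, each of these belongs to at most three values of $j$. A companion in $T$ requires $k=k_i+k_j-k_l$ with $l\notin\{i,j\}$, which is possible for at most two values of $j$. Hence we can choose $j(k)\le J_0$ without companions in $\Lambda$.

The map $k\mapsto k-k_{j(k)}$ is at most $J_0$-to-one. We solve the equation defining $R[k-k_{j(k)}]$ for $v[k]$ and sum over $k$. Writing $\|\cdot\|_S$ for the $\ell^1$-norm on $S$, we obtain
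\[
\|v^+\|_{\Lambda^c}\le\frac{J_0}{a_{J_0}}\bigl(\|R\|_1+2\|v^-\|_{\Lambda^c}\bigr),\qquad
\|v\|_{\Lambda\setminus T}\le\frac{J_0}{a_{J_0}}\bigl(\|R\|_1+2\|v\|_{\Lambda^c}\bigr).
\]
For $i\ne j$, the contribution of $T$ to $R[k_i-k_j]$ is $e_{ij}:=a_jv[k_i]+a_iv[k_j]$. Thus $\sum_{i\ne j}|e_{ij}|\le\|R\|_1+2\|v\|_{T^c}$. The identities
\[
2a_2a_3\,v[k_1]=a_3e_{12}+a_2e_{13}-a_1e_{23},\qquad a_1v[k_i]=e_{1i}-a_iv[k_1]
\]
give $\|v\|_T\le Ca_3^{-3}\sum|e_{ij}|$ with an absolute constant. Altogether,
\[
\|v\|_1\le C_*\bigl(\|v^-\|_{\Lambda^c}+(2\eta+\|v\|_1)\|v\|_1\bigr),
\]
where $C_*$ depends on $J_0$ and $a_{J_0}$ but not on $J$, and is bounded in probability. By Lemma~\ref{lem:coarse}, we have $C_*(2\eta+\|v\|_1)\le1/2$ with probability arbitrarily close to one if $J$ and then $N$ are large. The assertion follows.
\end{proof}

\section{Zeros of random polynomials with positive coefficients}\label{sec:zeros}

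We now show that a solution close to $x$ reflects only few zeros. For $|z|\le1$, let $L=L(z):=\min\{N,(1-|z|)^{-1}\}$, and let $\Delta(z)$ be the closed disc of radius $1/(4L)$ around $z$. From \eqref{eq:ends}, we have
\begin{equation}\label{eq:upper}
|X(\zeta)|+|X^*(\zeta)|\prec L^{1/\gamma}\qquad\bigl(|\zeta-z|\le\tfrac7{8L}\bigr).
\end{equation}

\begin{Lemma}\label{lem:crowd}
Uniformly in $|z|\le1$, we have $L^{1/\gamma}\prec\max_{\Delta(z)}|X|$. Moreover, there is a deterministic $\rho$ with $1\le\rho=o(\log N)$ such that w.h.p.\ every $\Delta(z)$ contains at most $\rho$ zeros of $XX^*$.
\end{Lemma}

\begin{proof}
Every $\Delta(z)$ contains the disc of radius $1/(8L(z_0))$ around some point $z_0$ of a fixed grid with $O(N^2)$ elements. Fix $z_0$ and $d\ge2$, and write $L=L(z_0)$. On a ray from the origin through $z_0$, take the points $z_i$ of modulus $|z_0|+i/(8dL)$ for $1\le i\le d$. Put $f_k:=(z_i^k)_i$ and $p:=\lceil L/(2d)\rceil$. For $0\le k<p$, the tuples $\{k,k+p,\dots,k+(d-1)p\}$ are disjoint, and their complex determinants have modulus
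\[
\prod_i|z_i|^k\prod_{i<j}|z_i^p-z_j^p|\ge c_d.
\]
By \eqref{eq:ball}, all $|X(z_i)|$ are below $N^{-\varepsilon}L^{1/\gamma}$ with probability $O(N^{-\varepsilon d})$. Choosing $d>3/\varepsilon$ proves the first claim.

Jensen's formula at a maximum point in $\Delta(z)$, with radii $1/(2L)$ and $5/(8L)$, and \eqref{eq:upper} now bound the number of zeros by $C\varepsilon\log N$. Since $\varepsilon$ is arbitrary and $X^*$ has the same law as $X$, the second claim follows.
\end{proof}

Reflecting a zero of $X$ has little effect if $X^*$ almost vanishes there too. To count such zeros, we write $z=\e^{-\tau+\I\theta}$ with $\tau\ge0$ and put
\[
t:=\min\{1,N(1-|z|)\},\qquad u:=|z|\min\{1,L|\sin\theta|\}.
\]
Let $P_z(\delta)$ be the probability that $|X(z)|$ and $|X^*(z)|$ are both at most $\delta L^{1/\gamma}$.

\begin{Lemma}\label{lem:prob}
The following bounds hold for all $\delta>0$.
\begin{enumerate}
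\item[(i)] If $L=N$, then $\PP(|X(z)|\le\delta M)\le C\delta^2/u$.
\item[(ii)] If $L|\sin\theta|\ge100$, then $P_z(\delta)\le C\delta^4/t^2$.
\item[(iii)] In general, $P_z(\delta)\le C\delta^{21/10}(tu)^{-4/5}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\ell:=\max\{1,\lfloor L/20\rfloor\}$, and let $b\in\{1,\dots,\ell\}$ maximize $|\sin b\theta|$. This maximum is at least $c\min\{1,L|\sin\theta|\}$, and at least $1/2$ in case (ii). Choose a multiple $p$ of $b$ in $[n-3\ell,n-2\ell]$. All tuples below are indexed by $0\le k<\ell$. Each meets only boundedly many others, so we can select $cL$ disjoint ones and apply \eqref{eq:ball}.

The vectors $z^k$ and $z^{k+b}$ span the area $|z|^{2k+b}|\sin b\theta|$, which proves (i). Now let $f_k:=(z^k,z^{n-k})$. The pair $\{k,n-k\}$ has a complex determinant of modulus $|z^{2k}-z^{2n-2k}|\ge ct$. Since $t<1$ implies $L=N$, this and (i) give
\begin{equation}\label{eq:two}
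P_z(\delta)\le C\delta^2(tu)^{-1/2}.
\end{equation}

The tuple $\{k,k+b,k+p,k+p+b\}$ spans the volume
\[
w=4|z|^{2n}\,\bigl|\sinh^2(p\tau)\sin^2(b\theta)-\sinh^2(b\tau)\sin^2(p\theta)\bigr|.
\]
To see this, centre the indices at $k+(p+b)/2$, which extracts the factor $|z|^{2n}$. Passing to sums and differences, the determinant splits into two planar determinants, formed by $\cosh$ and by $\sinh$ of $\frac12(p\pm b)\log z$. Their moduli are $\frac12|\sinh(p\tau)\sin(b\theta)\pm\sinh(b\tau)\sin(p\theta)|$. Consequently,
\[
w\ge c|z|^6t^2\sin^2(b\theta)\,(1-\chi^2),\qquad
\chi:=\frac{\sinh(b\tau)\,|\sin p\theta|}{\sinh(p\tau)\,|\sin b\theta|}.
\]
In case (ii), we have $\chi\le2b/p\le1/2$ and thus $w\ge ct^2$. In general, $|\sin p\theta|\le(p/b)|\sin b\theta|$ and $b\le p/2$ give $\chi\le1/\cosh(p\tau/2)$. Hence $1-\chi^2\ge ct^2$ and $P_z(\delta)\le C\delta^4(tu)^{-6}$. The geometric mean of this bound and \eqref{eq:two} with weights $1/20$ and $19/20$ yields (iii).
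\end{proof}

On the unit circle, (i) implies $\E(M/|X|)^{2-3\varepsilon}\le C_\varepsilon u^{\varepsilon-1}$ for small $\varepsilon>0$. The right-hand side has a bounded integral over $\theta$, so Markov's inequality gives
\begin{equation}\label{eq:L2}
\int_0^{2\pi}\min\bigl\{1,\delta M/|X(\e^{\I\theta})|\bigr\}^2\,d\theta\prec\delta^2\qquad(N^{-2}\le\delta\le1).
\end{equation}

Let $Z(\delta)$ be the number of zeros $\beta$ of $XX^*$ in the open unit disc for which both $|X(\beta)|$ and $|X^*(\beta)|$ are at most $\delta L(\beta)^{1/\gamma}$.

\begin{Lemma}\label{lem:count}
Uniformly in $N^{-2}\le\delta\le1$, we have $Z(\delta)\prec N\delta+\delta^{1/10}$. On $H_N$, we have $Z(\delta)\prec N\delta^2+\delta^{1/10}$.
\end{Lemma}

\begin{proof}
Equip the unit disc with the measure of density $L(z)^2$. Around each counted zero, draw the disc of radius $N^{-\varepsilon}\delta/(2L(\beta))$. It has measure at least $cN^{-2\varepsilon}\delta^2$. W.h.p.\ no point lies in more than $\rho$ of these discs, and \eqref{eq:upper} with Cauchy's estimate gives $|X|,|X^*|\le2\delta L^{1/\gamma}$ on them.

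The expected measure of the set where these two inequalities hold is the integral of $P_z(2\delta)$. By Lemma~\ref{lem:prob}(i) and (ii), the region $L|\sin\theta|\ge100$ contributes at most
\[
CN\delta^4+CN\int_0^1\min\{\delta^2,\delta^4/t^2\}\,dt\le CN\delta^3.
\]
In the remaining region, each dyadic range of $L$ contributes at most $C\delta^{21/10}$ by (iii). Markov's inequality for dyadic $\delta$ proves the first claim.

On the unit circle, we have $|X|\ge2a_1-\|x\|_1$. The limit law of $(2a_1-\|x\|_1)/M$ has no atom, since $A_1$ has a density given $A_2,A_3,\dots$. On $H_N$, this gives $M\prec|X|=|X^*|$ on the circle. The derivatives are bounded by $N\|x\|_1$ in the disc, so w.h.p.\ all zeros have $t\ge N^{-\varepsilon}$ if $H_N$ holds. Our discs then lie in the region $t\ge N^{-\varepsilon}/2$, where the displayed contribution is only $O(N^{1+\varepsilon}\delta^4)$.
\end{proof}

It remains to exclude that many reflections cancel collectively. For an aligned solution, put $\delta:=\max\{\|v\|_1/M,N^{-2}\}$. Proposition~\ref{prop:null} shows that $\delta\le N^{-c}$ w.h.p.

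\begin{Proposition}\label{prop:few}
All aligned solutions with $m\ge1$ satisfy $m\prec N\delta$. On $H_N$, they satisfy $m\prec N\delta^2$. In particular, w.h.p.\ $\delta=\|v\|_1/M$ for all of them.
\end{Proposition}

\begin{proof}
Let $X_0$ be a polynomial without zeros in the open unit disc such that $|X_0|=|X|$ on the circle. Then $|X|\le|X_0|\le\|x\|_1$ in the disc. Harnack's inequality for $\log(\|x\|_1/|X_0|)$ and Lemma~\ref{lem:crowd} give $M\prec|X_0|$ on $|z|=1-1/N$, and hence inside this circle. With $s^\pm:=\max\{\pm s,0\}$, the function $(z^{s^+}B_1-z^{s^-}B_2)X_0$ has modulus $|Y-X|\le\delta M$ on the unit circle. The maximum principle yields
\begin{equation}\label{eq:close}
|z^{s^+}B_1(z)-z^{s^-}B_2(z)|\prec\delta\qquad(|z|\le1-1/N).
\end{equation}
If $s\ne0$, one of the $B_i$ is therefore bounded by $1/2$ on the circle of radius $r=4^{-1/|s|}$. By Jensen's formula, its geometric mean there is at least $r^m$. Thus $|s|\le2m$.

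Let $F$ be the multiset of the $m$ zeros of $B_1B_2$, and fix a small $\varepsilon>0$. We first discard all $\beta\in F$ with $|\beta|^{2m}<N^{-\varepsilon}$. If $m\le(\rho\log N)^{1/2}$, these lie in a deterministic disc of radius $o(1)$ around the origin. W.h.p.\ this disc has no zeros, because the constant terms of $X$ and $X^*$ dominate there. For larger $m$, Lemma~\ref{lem:crowd} bounds the number of discarded points by $C\rho(1+m/(\varepsilon\log N))=o(m)$.

Next, consider $d(\beta,\beta'):=|\beta-\beta'|/|1-\bar\beta\beta'|$ and
\[
G(\beta,\beta'):=1-d(\beta,\beta')^2=\frac{(1-|\beta|^2)(1-|\beta'|^2)}{|1-\bar\beta\beta'|^2}.
\]
Let $h:=1-|\beta|$. By Lemma~\ref{lem:crowd}, the sum of $G(\beta,\beta')$ over all $\beta'\in F$ with $h'/2<1-|\beta'|\le h'$ is at most
\[
C\rho\,hh'\sum_{j\ge0}(h+h'+jh')^{-2}\le C\rho\,\frac h{h+h'}.
\]
Summing over dyadic $h'$, we obtain $\sum_{\beta'}G(\beta,\beta')(1-|\beta'|)^{1/2}\le C\rho(1-|\beta|)^{1/2}$. By Schur's test, the symmetric matrix $G$ has norm at most $C\rho$, so the sum of its entries is at most $C\rho m$. Hence at least $m/3$ points $\beta\in F$ are not discarded and satisfy $\sum_{\beta'}G(\beta,\beta')\le C\rho$.

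We claim that each of these points is counted by $Z(N^{4\varepsilon}\delta)$. Suppose that $B_2(\beta)=0$, so that $X(\beta)=0$; the other case is symmetric. If $|\beta|>1-1/N$, we use that $\beta$ is a pole of $X^*/Y^*$. Then $Y^*(\beta)=0$ and $|X^*(\beta)|\le4\|v\|_1$.

If $|\beta|\le1-1/N$, then \eqref{eq:close} and $|s|\le2m$ give $|B_1(\beta)|=\prod d(\beta,\beta')\le N^{2\varepsilon}\delta$, where $\beta'$ runs through the zeros of $B_1$. Those outside $\Delta(\beta)$ have $d\ge1/9$ and hence $\log(1/d)\le CG$. Their product is thus at least $\e^{-C\rho}=N^{-o(1)}$. The at most $\rho$ zeros in $\Delta(\beta)$ have $d\ge\frac49L|\beta-\beta'|$ with $L=L(\beta)$. Therefore, the polynomial $\Pi(z):=\prod_{\beta'\in\Delta(\beta)}L\cdot(z-\beta')$ satisfies $|\Pi(\beta)|\le N^{2\varepsilon+o(1)}\delta$. It divides $X^*$, and $|\Pi|\ge4^{-\rho}$ on $|z-\beta|=1/(2L)$. The maximum principle for $X^*/\Pi$ and \eqref{eq:upper} give $|X^*(\beta)|\le N^{4\varepsilon}\delta L^{1/\gamma}$, as claimed.

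We have shown $m\le3Z(N^{4\varepsilon}\delta)$. Now apply Lemma~\ref{lem:count}. The term $\delta^{1/10}\le N^{-c}$ can be absorbed because $m\ge1$.
\end{proof}

\section{Restrictions imposed by the small components}\label{sec:small}

Non-negativity forbids $v$ to be very negative where $x$ is small. A solution with few reflected zeros has too few parameters to avoid these random positions. The difficulty is that $v$ itself depends on the small components, so we reveal them one scale at a time.

\begin{Proposition}\label{prop:small}
All aligned solutions with $m\ge1$ satisfy $\|v\|_1\prec N(m/N)^{1/\alpha}$.
\end{Proposition}

\begin{proof}
For $\alpha=\infty$, this is Proposition~\ref{prop:null}. Let $\alpha<\infty$, and fix a small $\varepsilon>0$. For the boundedly many $j\ge0$ with $t_j:=N^{(1-j)\varepsilon}\ge N^{-1/\alpha}$, put
\[
S_j:=\{0\le k\le n:x[k]\le t_j\},\qquad p_j:=\PP(\xi\le t_j).
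\]
Then $|S_j|\prec Np_j$, and $p_j=t_j^\alpha N^{o(1)}$ for $j\ge1$. Let $\mathcal F_j$ be generated by $S_j$ and the components outside $S_j$, and put $x_j:=\E[x\mid\mathcal F_j]$. Given $\mathcal F_j$, the signal $x-x_j$ is supported on $S_j$ and has independent centred components bounded by $N^\varepsilon$. Hoeffding's inequality on a fine grid gives $|X-X_j|\prec N^\varepsilon(Np_j)^{1/2}$ on the unit circle.

Let $\mathcal B_m$ be the set of all real rational functions $z^sB_1/B_2$ with $|s|\le N$ and arbitrary Blaschke products of total degree at most $m$. In $L^2$ of the circle, a factor $(z-\beta)/(1-\bar\beta z)$ has distance $(1-|\beta|^2)^{1/2}$ from the constant $-\beta$, and its local Lipschitz constant in $\beta$ is $O((1-|\beta|)^{-2})$. Single factors thus have polynomial covering numbers. Since errors add in products of unimodular functions, $\mathcal B_m$ contains a deterministic net of accuracy $N^{-4}/M$ with at most $N^{Cm}$ elements.

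For a net element $B$, let $v_j^B$ be the sequence of Fourier coefficients of $(B-1)X_j$. It is real and $\mathcal F_j$-measurable. Given a solution, choose $B$ closest to $Y/X$. We have $|Y/X-1|\le\min\{2,\delta M/|X|\}$ on the circle, so \eqref{eq:L2} gives $\|Y/X-1\|_2\prec\delta$. Parseval's identity and the Cauchy--Schwarz inequality imply
\begin{equation}\label{eq:decouple}
\sum_{k\in S_j}|v[k]-v_j^B[k]|\prec N^{1+\varepsilon}\delta\,p_j.
\end{equation}

Fix $i\ge1$, and consider the $1$-Lipschitz function $\psi_i(w):=\min\{(w^--t_i)^+,t_i\}$. Given $\mathcal F_j$ with $j<i$, each point of $S_j$ belongs to $S_{j+1}$ independently with probability $p_{j+1}/p_j$. A sum $S$ of independent variables in $[0,t_i]$ satisfies $\PP(S\le\frac12\E S-t_ir)\le\e^{-r}$. By a union bound, w.h.p.\ we have
\[
\frac1{p_j}\sum_{S_j}\psi_i(v_j^B)\le\frac2{p_{j+1}}\sum_{S_{j+1}}\psi_i(v_j^B)+\frac{Ct_im\log N}{p_{j+1}}
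\]
for all $m$ and all net elements. By \eqref{eq:decouple}, we may replace $v_j^B$ by $v$ at the cost of an additive error $N^{1+O(\varepsilon)}\delta$. Since $y\ge0$, the function $\psi_i(v)$ vanishes on $S_i$. Iterating from $j=0$ to $i-1$, we obtain
\[
\sum_{S_0}\psi_i(v)\le N^{O(\varepsilon)}\bigl(mt_i^{1-\alpha}+N\delta\bigr).
\]

Put $\lambda:=(m/N)^{1/\alpha}$, and let $i_0\ge1$ be the last index with $t_{i_0}\ge\lambda$. On $S_0$, we have $v^-\le t_0$ and therefore $v^-\le2t_{i_0}+2N^\varepsilon\sum_{i=1}^{i_0}\psi_i(v)$. Moreover, $\alpha\ge1$ gives $mt_i^{1-\alpha}\le m\lambda^{1-\alpha}=N\lambda$ for $i\le i_0$. Proposition~\ref{prop:null} now yields
\[
\delta M=\|v\|_1\le N^{O(\varepsilon)}(N\lambda+N\delta).
\]
Since $M=N^{1/\gamma}$ with $\gamma<1$, the last term can be absorbed for small $\varepsilon$.
\end{proof}

\section{Construction of non-negative ambiguities}\label{sec:amb}

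We now allow every $\gamma>0$ and put $\bar M:=\max\{M,\sqrt N\}$. We need the bound
\begin{equation}\label{eq:partial}
\Bigl|\sum_{k\le l}x[k]\,\e^{\I k\theta}\Bigr|\prec\bar M\qquad(0\le l\le n,\ 0.005\le\theta\le0.03).
\end{equation}
For $\gamma<1$, it follows from \eqref{eq:ends}. For $\gamma\ge1$, truncate the components at $N^\varepsilon M$, which w.h.p.\ changes nothing. The sum then has mean $O(\log N)$ and variance at most $N^{2\varepsilon}\bar M^2$, and Bernstein's inequality on a fine grid gives \eqref{eq:partial}. Let $I:=[0.01,0.02]$.

\begin{Proposition}\label{prop:zeros}
Fix $\varepsilon>0$. W.h.p.\ the following statements hold, with zeros at distance at most $N^{-1/2}$ from the arc $\{\e^{\I\theta}:\theta\in I\}$.
\begin{enumerate}
\item[(i)] If $H_N$ fails, then $X$ has a zero $\beta$ with $\bigl||\beta|-1\bigr|\le N^{-2+\varepsilon}$.
\item[(ii)] If $\gamma<1$, then the open unit disc contains zeros $\beta$ of $X$ and $\beta'$ of $X^*$ with $|\beta-\beta'|\le N^{-3/2+\varepsilon}$.
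\end{enumerate}
\end{Proposition}

\begin{proof}
We treat both cases together and may assume that $\varepsilon$ is small. For (i), let $q:=1$ and $W:=X$, and let $\Omega$ be the arc with the measure $\mu:=N\,d\theta$. For (ii), let $q:=2$, $W:=(X,X^*)$, and
\[
\Omega:=\{\e^{-t/N+\I\theta}:1\le t\le t_*,\ \theta\in I\},\qquad\mu:=N\,d\theta\,dt.
\]
Given $\eta>0$, we choose first $t_*$, then a constant $K$, and finally $N$ large. Components above $\lambda:=(N/K)^{1/\gamma}$ are called \emph{large}, and $W_1$ denotes their contribution to $W$. Their number and their sum divided by $M$ are bounded in probability. Put $\sigma^2:=N\operatorname{Var}(\xi\mid\xi\le\lambda)$, which has order $NV(\lambda)$. Then $\lambda/\sigma\le CK^{-1/2}$ and $\bar M\le C_K\sigma$.

\emph{Step 1: the large components can cancel.} We claim that $E:=\{z\in\Omega:|W_1(z)|\le\sigma\}$ satisfies $\mu(E)\ge cN$ outside an event of probability $\eta$ and, for $q=1$, outside $H_N$. Here $c$ may depend on $\eta$, $t_*$ and $K$.

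First, we replace the angles $k_j\theta$ by free phases $\phi_j$ and look for an exact zero. For $q=1$, it exists as soon as $a_1$ is at most the sum of the other large components. By the limit theorem in section~\ref{sec:model}, the probability that this and $H_N$ both fail is arbitrarily small for large $K$.

For $q=2$, let $\Theta(t)$ be the sum of the $\ell^1$-distances from $(1,1,1,0,0,\dots)$ to the decreasing rearrangements of
\[
\bigl(t^{1/\gamma}A_j\e^{-t\kappa_j}\bigr)_j\quad\text{and}\quad\bigl(t^{1/\gamma}A_j\e^{-t(1-\kappa_j)}\bigr)_j.
\]
Points with $\kappa_j$ in a compact subset of $(0,1)$ contribute $o(1)$ as $t\to\infty$. By Kolmogorov's zero-one law, $\liminf\Theta(t)$ along the integers is almost surely constant. The terms of the first sequence with $\kappa_j<1/2$ and those of the second with $\kappa_j>1/2$ form independent Poisson processes of intensity $(1-\e^{-\gamma t/2})A^{-\gamma-1}\,dA$. For each $h>0$, the probability of $\Theta(t)<h$ is therefore bounded below as $t\to\infty$. Hence $\liminf\Theta(t)=0$ almost surely.

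For large $t_*$, with probability close to one, some integer $t\le t_*$ thus has $\Theta(t)<h$, and the two leading triples belong to six different points. By the convergence in $\ell^1$, the same holds for the large components of $x$ if $K$ and $N$ are large. Leave two phases in each triple free and set all others to zero. The map
\[
\phi\mapsto\frac{t^{1/\gamma}}M\sum_{a_j>\lambda}a_j\bigl(\e^{-tk_j/N+\I\phi_j},\ \e^{-t(n-k_j)/N-\I\phi_j}\bigr)
\]
is then uniformly within $h$ of $(1+\e^{\I\phi_1}+\e^{\I\phi_2},1+\e^{-\I\phi_3}+\e^{-\I\phi_4})$, after renaming the free phases. The latter map has a non-degenerate zero. For a small absolute $h$, the former has a zero by Brouwer's degree.

In both cases, $|W_1|\le\sigma$ whenever $(k_j\theta)_j$ and, for $q=2$, the parameter $t$ lie in a neighbourhood of this zero whose radius is bounded below in probability. Every fixed non-trivial integer combination of the $k_j$ tends to infinity in modulus, in probability. By Weyl's criterion, $(k_j\theta)_j$ with $\theta$ uniform in $I$ is asymptotically uniform on the torus. This proves the claim.

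\emph{Step 2: densities.} We condition on the large components, assuming that their number is bounded and $\mu(E)\ge cN$. The others are independent with characteristic function $\varphi_\lambda$. Constants in this step do not depend on $K$. With $\gamma':=\min\{\gamma,1\}$, we have $V(t)\ge c(t/\lambda)^{2-\gamma'}V(\lambda)$ for $1/u_0\le t\le\lambda$. Hence \eqref{eq:char} gives, for $J\ge cN$,
\begin{equation}\label{eq:dom}
|\varphi_\lambda(u/\sigma)|^J\le\exp\bigl(-c\min\{u^2,|u|^{\gamma'}\}\bigr)\qquad(|u|\le u_0\sigma),
\end{equation}
and the integral of the left-hand side over $|u|>u_0\sigma$ tends to zero. In particular, $I_J\le C/\sigma$.

Let $z,z'\in\Omega$ have arguments $\theta,\theta'$, and put $r:=N|z-z'|$. Choose an integer $p\in[N/20,N/10]$ such that
\[
\operatorname{dist}(p\vartheta,2\pi\Z)\ge c\min\{1,N|\vartheta|\}\qquad\text{for }\vartheta\in\{2\theta,2\theta',\theta+\theta',\theta-\theta'\}.
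\]
This is possible since $|\vartheta|\le0.04$, so that each condition excludes less than a quarter of the candidates for small $c$. For the vector $(W(z),W(z'))\in\R^{4q}$, consider the tuples $\{k,k+p,\dots,k+(4q-1)p\}$ with $0\le k<p$ that avoid the large components. Up to factors bounded above and below, their volume is the Vandermonde determinant of the $p$-th powers of $z,\bar z,z',\bar z'$ and, for $q=2$, of their reciprocals. In this determinant, $2q$ factors are at least $c\min\{1,r\}$, and all others are at least $c$. By Lemma~\ref{lem:ball},
\begin{equation}\label{eq:dens}
(W(z),W(z'))/\sigma\quad\text{has a density bounded by}\quad C\min\{1,r\}^{-2q}.
\end{equation}
The same argument with $2q$-tuples bounds the density of $W(z)/\sigma$ by $C$. Passing to difference quotients in \eqref{eq:dens} and letting $z'\to z$, we see that $(W(z),W'(z)/N)/\sigma$ also has a density bounded by $C$.

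For $r\ge\log N$, we need a local limit theorem. Summing geometric series shows that $(W-W_1)(z)/\sigma$ and $(W-W_1)(z')/\sigma$ have means and cross-covariances $o(1)$. Their covariance matrices are bounded and, because of the tuples, uniformly positive definite. The independent summands are $O(\lambda/\sigma)=O(K^{-1/2})$. Thus the joint characteristic function is locally uniformly close to the Gaussian one for large $K$. H\"older's inequality over the tuples and \eqref{eq:dom} show that its integral outside a large ball is uniformly small. By Fourier inversion, the densities are uniformly close to the Gaussian densities, and likewise for a single point. Consequently, there is a function $c\le g\le C$ on $E$ such that, for large $K$ and $z,z'\in E$, the densities of $W(z)/\sigma$ and $(W(z),W(z'))/\sigma$ at distance $o(1)$ from the origin are within a factor $1\pm\eta$ of $g(z)$ and $g(z)g(z')$.

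\emph{Step 3: the second moment.} Put $\delta:=N^{-1/q+\varepsilon/3}$ and
\[
S:=\mu\{z\in E:|W(z)|\le\delta\sigma\}.
\]
Then $\E S\ge cN\delta^{2q}$. Pairs with $r\ge\log N$ contribute at most $(1+O(\eta))(\E S)^2$ to $\E S^2$. By \eqref{eq:dens}, the other pairs contribute at most
\[
CN\delta^{2q}\Bigl(\int_0^1\min\{1,\delta/r\}^{2q}\,r^{q-1}\,dr+\delta^{2q}\log^2N\Bigr)\le CN\delta^{3q},
\]
which is $o((\E S)^2)$ because $N\delta^q\to\infty$. Hence $S\ge\frac12\E S$ with probability $1-O(\eta)$. The points where $|W|\le\delta\sigma$ and some coordinate of $W'$ has modulus below $N^{1-\varepsilon/3}\sigma$ have expected measure $O(N^{1-2\varepsilon/3}\delta^{2q})=o(\E S)$.

With probability $1-O(\eta)$, there is thus a point $z\in\Omega$ with $|W(z)|\le\delta\sigma$ at which all coordinates of $W'$ have modulus at least $N^{1-\varepsilon/3}\sigma$. Summation by parts in \eqref{eq:partial} gives $|W''|\prec N^2\sigma$ within distance $1/N$ of $z$. By Rouch\'e's theorem, each coordinate of $W$ has a zero within distance $2\delta N^{-1+\varepsilon/3}$ of $z$. Since $\eta$ is arbitrary, both assertions follow.
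\end{proof}

Reflecting these zeros changes every component so little that the signal stays positive.

\begin{Proposition}\label{prop:amb}
If $D<2$, then w.h.p.\ either $H_N$ holds or there is a non-trivial positive solution. If $D<3/2$ and $\gamma<1$, then w.h.p.\ there is a non-trivial positive solution.
\end{Proposition}

\begin{proof}
The real rational function
\[
Q_\beta(z):=\frac{(1-\beta z)(1-\bar\beta z)}{(z-\beta)(z-\bar\beta)}
\]
is unimodular on the circle. Using the zeros in Proposition~\ref{prop:zeros}, put $Q:=Q_\beta$ and $q:=1$ in the first case, and $Q:=Q_\beta/Q_{\beta'}$ and $q:=2$ in the second. The poles of $Q$ are simple and are zeros of $X$, so $Y:=QX$ defines a solution supported in $\{0,\dots,n\}$.

We have $Q(\infty)=1+o(1)$. The residues are $O(|1-|\beta||)$ in the first case. In the second, they are $O(|\beta-\beta'|)$, since $1-|\beta|$ and $1-|\beta'|$ are at most $|1-\bar\beta\beta'|$. For a pole $\zeta$, the $l$-th coefficient of $X(z)/(z-\zeta)$ is
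\[
\sum_{k>l}x[k]\,\zeta^{k-l-1}=-\sum_{k\le l}x[k]\,\zeta^{k-l-1}.
\]
We use the first expression for $|\zeta|\le1$ and the second otherwise. By \eqref{eq:partial} and summation by parts, its modulus is $\prec\bar M$. The partial fraction expansion of $Q$ now gives
\[
\max_k\bigl|y[k]-Q(\infty)\,x[k]\bigr|\prec N^{-1-1/q+\varepsilon}\bar M.
\]
Our assumptions and $\alpha\ge1$ imply $1/\alpha+\max\{1/\gamma,1/2\}<1+1/q$. Since $\min x=N^{-1/\alpha+o(1)}$, the solution is positive for small $\varepsilon$.

Almost surely, $X$ and $X^*$ have no common zero, because their resultant is a non-zero polynomial in $x$. Thus $|\beta|\ne1$ and $\beta\ne\beta'$, so $Q$ is not constant. Moreover, $X^*/X$ has degree $n>4$ and differs from $Q$. Hence $y$ is non-trivial.
\end{proof}

\section{Uniqueness and ambiguousness in terms of the dynamic range}\label{sec:main}

We can now combine our results. Let $U_N$ be the event that every non-negative, finitely supported signal with the same Fourier intensity as $x$ is a shift of $x$ or of its reflection.

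\begin{Theorem}\label{the:main}
Let the $N$ components of $x$ be independent copies of a positive random variable with a bounded density satisfying \eqref{eq:model}, and let $D:=1/\alpha+1/\gamma$. As $N\to\infty$, the following statements hold.
\begin{enumerate}
\item[(i)] If $D>2$, then $\PP(U_N)\to1$.
\item[(ii)] If $3/2<D<2$, then the symmetric difference of $U_N$ and $H_N$ has vanishing probability. For $\gamma<1$, this gives
\[
\PP(U_N)\to\frac{\sin\pi\gamma}{\pi\gamma}.
\]
\item[(iii)] If $D<3/2$, or if $D<2$ and $\gamma\ge1$, then $\PP(U_N)\to0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Let $\gamma<1$, which is automatic for $D>2$. If $U_N$ fails, there is an aligned solution with $m\ge1$. Propositions~\ref{prop:few} and \ref{prop:small} give
\[
(m/N)^{1/q}\prec\delta\prec N^{1-1/\gamma}(m/N)^{1/\alpha}
\]
with $q=1$, and with $q=2$ on $H_N$. Since $1/N\le m/N\le1$, we obtain
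\[
\min\{1,N^{1/\alpha-1/q}\}\le(m/N)^{1/q-1/\alpha}\prec N^{1-1/\gamma}.
\]
For $D>1+1/q$, the left-hand side exceeds the right-hand side by a fixed power of $N$, so w.h.p.\ no such solution exists. This proves (i), as well as $\PP(H_N\setminus U_N)\to0$ for $D>3/2$ and $\gamma<1$.

For $\gamma\ge1$, we have $\PP(H_N)\to0$ because $\sum A_j=\infty$. Proposition~\ref{prop:amb} gives $\PP(U_N\setminus H_N)\to0$ for $D<2$, and $\PP(U_N)\to0$ for $D<3/2$ and $\gamma<1$. This proves (iii) and the first part of (ii).

The limit of $\PP(H_N)$ for $\gamma<1$ is classical, cf.\ \cite{Dar52,Lam61}, and we recall the computation. The sum $S:=\sum A_j$ has the Laplace transform $\exp(-\Gamma(1-\gamma)t^\gamma)$. At most one point exceeds the sum of the others, so Mecke's formula gives
\[
\lim\PP(H_N)=\int_0^\infty\gamma A^{-\gamma-1}\,\PP(S<A)\,dA=\E S^{-\gamma}.
\]
Finally,
\[
\E S^{-\gamma}=\frac1{\Gamma(\gamma)}\int_0^\infty t^{\gamma-1}\e^{-\Gamma(1-\gamma)t^\gamma}\,dt
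=\frac1{\gamma\,\Gamma(\gamma)\,\Gamma(1-\gamma)}=\frac{\sin\pi\gamma}{\pi\gamma}.\qedhere
\]
\end{proof}

\begin{Example}
For the Pareto law $\PP(\xi>t)=t^{-\gamma}$ with $t\ge1$, we have $\alpha=\infty$. The probability of uniqueness tends to one for $\gamma<1/2$, to $\sin(\pi\gamma)/(\pi\gamma)$ for $1/2<\gamma<2/3$, and to zero for $\gamma>2/3$. Subtracting the constant background $1$ leads to $\PP(\xi>t)=(1+t)^{-\gamma}$ and $\alpha=1$. The limit is now one for $\gamma<1$ and zero for $\gamma>1$. For $2/3<\gamma<1$, the background carries a vanishing fraction of the total mass, and yet its removal changes the limit from zero to one.
\end{Example}

\begin{Remark}
For $\gamma<1$, non-negativity is useful even when uniqueness fails. By Proposition~\ref{prop:null}, w.h.p.\ every non-negative solution agrees with a trivial one up to a relative $\ell^1$-error $N^{1-1/\gamma+o(1)}$. All our results concern exact data. Theorem~\ref{the:main} leaves open the critical case $D=2$, the critical case $D=3/2$ with $\gamma<1$, and laws with an unbounded density.
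\end{Remark}

{\footnotesize
\begin{thebibliography}{CNYZ21}

\bibitem[Bei17]{Bei17} \textsc{Beinert}, R.: Non-negativity constraints in the one-dimensional discrete-time phase retrieval problem. In: \emph{Information and Inference} 6 (2017). arXiv:1605.05482

\bibitem[BP15]{BP15} \textsc{Beinert}, R.; \textsc{Plonka}, G.: Ambiguities in one-dimensional discrete phase retrieval from Fourier magnitudes. In: \emph{J. Fourier Anal. Appl.} 21 (2015), pp. 1169--1198

\bibitem[BP18]{BP18} \textsc{Beinert}, R.; \textsc{Plonka}, G.: Enforcing uniqueness in one-dimensional phase retrieval by additional signal information in time domain. In: \emph{Appl. Comput. Harmon. Anal.} 45 (2018). arXiv:1604.04493

\bibitem[BS79]{BS79} \textsc{Bruck}, Yu.~M.; \textsc{Sodin}, L.~G.: On the ambiguity of the image reconstruction problem. In: \emph{Optics Communications} 30 (1979), pp. 304--308

\bibitem[CDD09]{CDD09} \textsc{Cohen}, A.; \textsc{Dahmen}, W.; \textsc{DeVore}, R.: Compressed sensing and best $k$-term approximation. In: \emph{J. Amer. Math. Soc.} 22 (2009), pp. 211--231

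\bibitem[CNYZ21]{CNYZ21} \textsc{Cook}, N.~A.; \textsc{Nguyen}, H.~H.; \textsc{Yakir}, O.; \textsc{Zeitouni}, O.: \emph{Universality of Poisson limits for moduli of roots of Kac polynomials}. 2021. arXiv:2105.08592

\bibitem[Dar52]{Dar52} \textsc{Darling}, D.~A.: The influence of the maximum term in the addition of independent random variables. In: \emph{Trans. Amer. Math. Soc.} 73 (1952), pp. 95--107

\bibitem[Ess66]{Ess66} \textsc{Esseen}, C.~G.: On the Kolmogorov--Rogozin inequality for the concentration function. In: \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 5 (1966), pp. 210--216

\bibitem[Fie78]{Fie78} \textsc{Fienup}, J.~R.: Reconstruction of an object from the modulus of its Fourier transform. In: \emph{Optics Letters} 3 (1978), pp. 27--29

\bibitem[HES16]{HES16} \textsc{Huang}, K.; \textsc{Eldar}, Y.~C.; \textsc{Sidiropoulos}, N.~D.: \emph{Phase retrieval from 1D Fourier measurements: convexity, uniqueness, and algorithms}. 2016. arXiv:1603.05215

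\bibitem[JOH17]{JOH17} \textsc{Jaganathan}, K.; \textsc{Oymak}, S.; \textsc{Hassibi}, B.: Sparse phase retrieval: uniqueness guarantees and recovery algorithms. In: \emph{IEEE Trans. Signal Process.} 65 (2017), pp. 2402--2410

\bibitem[Lam61]{Lam61} \textsc{Lamperti}, J.: A contribution to renewal theory. In: \emph{Proc. Amer. Math. Soc.} 12 (1961), pp. 724--731

\bibitem[LWZ81]{LWZ81} \textsc{LePage}, R.; \textsc{Woodroofe}, M.; \textsc{Zinn}, J.: Convergence to a stable distribution via order statistics. In: \emph{Ann. Probab.} 9 (1981), pp. 624--632

\bibitem[MS20]{MS20} \textsc{Michelen}, M.; \textsc{Sahasrabudhe}, J.: \emph{Random polynomials: the closest roots to the unit circle}. 2020. arXiv:2010.10869

\bibitem[RCLV13]{RCLV13} \textsc{Ranieri}, J.; \textsc{Chebira}, A.; \textsc{Lu}, Y.~M.; \textsc{Vetterli}, M.: \emph{Phase retrieval for sparse signals: uniqueness conditions}. 2013. arXiv:1308.3058

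\bibitem[Res07]{Res07} \textsc{Resnick}, S.~I.: \emph{Heavy-Tail Phenomena}. New York: Springer, 2007

\bibitem[SV95]{SV95} \textsc{Shepp}, L.~A.; \textsc{Vanderbei}, R.~J.: The complex zeros of random polynomials. In: \emph{Trans. Amer. Math. Soc.} 347 (1995), pp. 4365--4384

\bibitem[ZZ26]{ZZ26} \textsc{Zhang}, R.; \textsc{Zhang}, H.: \emph{Stability of sparse crystallographic phase retrieval}. 2026. arXiv:2611.40405

\end{thebibliography}}

\end{document}
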